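# LINEAR CONVERGENCE WITH ONE BIT PER COORDINATE FOR DISTRIBUTED CONVEX OPTIMIZATION WITH NONIDENTICAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study $n$ agents on a connected graph that minimize the average of private convex costs over the intersection of private compact convex sets in $\mathbb R^m$. In each round, every agent broadcasts one bit per coordinate. Given bounds on the sets and on the subgradients, we construct a deterministic cutting-plane algorithm whose objective error decreases R-linearly without smoothness, strong convexity, or an error bound. If the intersection has an interior point, the outputs are exactly feasible after finitely many rounds. If it is merely nonempty, the excess cost and the disagreement are bounded above by geometric sequences. The ratio of convergence depends only on $m$ and the network. On a spanning tree, each binary digit of accuracy costs $O(m^2\log(nm))$ bits per link after a start-up phase. The key observation is that an agent whose quantizer saturates can supply a valid cutting plane by itself. The price is a rate that deteriorates with $m$, and the exact computation of an inscribed ellipsoid at every iteration.

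*Keywords:* quantized communication, distributed optimization, nonidentical constraints, cutting-plane method, linear convergence

*Classification:* 90C25, 68W15

## 1. INTRODUCTION

In many multi-agent optimization problems, each agent owns both a cost and a constraint set, and the links have finite capacity. Each feature restricts the convergence rates that are known to be attainable.

Linear convergence at a finite data rate is usually obtained by quantizing an iteration that already converges linearly, with a range that shrinks geometrically [10, 11]. A primal–dual scheme of this type is given in [3]. Such iterations rely on strong convexity or an error bound. For general convex costs, the quantized ADMM in [4] converges sublinearly to a neighborhood of the optimum.

Nonidentical constraints are an obstacle even with real-valued messages. The primal–dual sliding method [8] reaches accuracy $\delta$ in $O(1/\delta)$ rounds, or $O(1/\sqrt\delta)$ rounds under strong convexity. For proximal gradient methods with agent-specific nonsmooth terms, dimension-free linear convergence is impossible [1].

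Liu, Dou, Fan and Cheng [9] treat both features together. They replace the consensus constraint by a quadratic penalty and quantize an ADMM with a geometrically shrinking interval. For the penalized problem, they state an $O(1/k)$ rate for smooth convex costs [9, Theorem 3.3] and an R-linear rate for strongly convex costs [9, Theorem 3.4]. Their analysis uses the in-range error bound of the quantizer at every iteration, without verifying that the input stays in range.

The work closest to ours comes from communication complexity. Tsitsiklis and Luo [14] minimize a sum of two convex functions with $O(m^2\log(1/\delta)\log(m/\delta))$ bits. The second logarithm arises because local subgradients nearly cancel and must be sent with growing precision. They remove it for $m=1$. Vempala, Wang and Woodruff [15] treat distributed constraints by rounding one agent's cut in coordinates adapted to the current polytope. With one epigraph variable per agent, their technique also gives a linear rate for sums, but in dimension $m+n$. Ghadiri et al. [6] minimize sums using $nm^2$ bits, up to logarithmic factors, on a shared blackboard.

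The table translates these approaches to a network. It assumes that the problem data are of order one and that $\delta\le1/(nm)$.

| Approach | Order of bits per link |
|---|---|
| Rounded subgradients, as in [14] | $m^2\log^2(1/\delta)$ |
| Rounded cuts [15] with epigraph variables | $(m+n)^2\log(m+n)\log(1/\delta)$ |
| Blackboard protocol [6], relayed to all agents | $nm^2$ times logarithmic factors |
| This paper | $m^2\log(nm)\log(1/\delta)$ |

The first approach gives only $\exp(-c\sqrt k)$ after $k$ rounds at a fixed data rate. The next two lose a power of the network size. We show that both losses can be avoided at once. Our contributions are as follows.

1) We improve the $O(1/k)$ rate of [9, Theorem 3.3] to an R-linear rate, using one bit per coordinate and no smoothness. This holds for the penalized problem, and also for the original problem when its feasible set has an interior point. Without an interior point, we obtain geometric upper bounds on the excess cost and the disagreement.

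2) With a spanning tree, the number of bits per link is linear in $\log(1/\delta)$ and logarithmic in $n$. To our knowledge, no earlier bound for general convex sums has both properties. The gain over the second row of the table occurs when $n\gg m$.

3) We make no assumption on saturation. A saturated input is shown to define a cutting plane, although it involves only one term of the sum. This is the new ingredient of the proof.

4) The algorithm can also be run by gossip with the mixing matrix of [9], without identifiers or a tree.

Section 2 describes the model and the quantizer. Section 3 gives the algorithm and the convergence theorems. Section 4 discusses an example, and Section 5 concludes. The proofs are in Section 6.

## 2. PRELIMINARIES

### 2.1. Graph theory

There are $n\ge2$ agents on an undirected graph of diameter $\Delta$. Time is divided into synchronous rounds. In each round, every agent broadcasts one word in $\{0,1\}^m$ to its neighbors, without error. Nothing else is transmitted.

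**Assumption 1.** The graph is connected. The mixing matrix $W=[w_{il}]$ is symmetric and doubly stochastic, and $w_{il}>0$ exactly when $l=i$ or $l$ is a neighbor of $i$.

Under this assumption, $\|W-\frac1n\mathbf 1\mathbf 1^{\mathrm T}\|\le\rho$ for some $\rho<1$.

### 2.2. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball. The projection onto agent $i$'s set is $\Pi_i$. The vector $[a]\in\mathbb Z^m$ is obtained by rounding each coordinate of $a$ to a nearest integer, so that $\|[a]-a\|\le\sqrt m/2$. Constants in $O(\cdot)$ are absolute.

### 2.3. Problem formulation

The agents solve

$$\min_x\ F(x)=\frac1n\sum_{i=1}^nf_i(x)\quad\text{s.t.}\quad x\in K=\bigcap_{i=1}^nK_i, \tag{1}$$

where only agent $i$ has access to $f_i$ and $K_i$.

**Assumption 2.** Each $K_i$ is a nonempty compact convex subset of $D\mathbb B$. Each $f_i:\mathbb R^m\to\mathbb R$ is convex, and its subgradients at points of $2D\mathbb B$ have norm at most $G$. The agents know $n$, $D>0$ and $G>0$.

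Such constants exist for all finite convex costs and compact sets, and hence for every problem considered in [9]. If $K\ne\emptyset$, we denote a minimizer of (1) by $x^*$ and put $F^*=F(x^*)$.

For $\epsilon>0$ and $X=[x_1^{\mathrm T};\dots;x_n^{\mathrm T}]$, the penalized problem of [9] is

$$\min_X\ \Psi(X)=\sum_{i=1}^nf_i(x_i)+\frac1{2\epsilon}\|(I-W)^{1/2}X\|_{\mathrm F}^2\quad\text{s.t.}\quad x_i\in K_i. \tag{2}$$

Its optimal value is denoted by $\Psi^*$.

Local computations use exact real arithmetic. We count communication, projections and subgradient evaluations.

### 2.4. Quantizer design

The quantizer works in coordinates attached to a polytope known to all agents. We use the following classical result.

**John's theorem** [2, 7]. *Every convex body $P\subset\mathbb R^m$ contains a unique ellipsoid of maximal volume. If this ellipsoid is $\mathbb B$, then $P\subseteq m\mathbb B$, and there are unit vectors $u_p$ on the boundary of $P$ and weights $c_p>0$ such that $\sum_pc_pu_p=0$ and $\sum_pc_pu_pu_p^{\mathrm T}=I$.*

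Write the ellipsoid of $P$ as $x+B\mathbb B$, with $B$ symmetric and positive definite. We call $x$ the *center* and $B$ the *matrix* of $P$. For a polytope, they are found by a convex log-determinant program. John's theorem gives

$$\|B^{-1}(y-x)\|\le m\qquad\text{for all }y\in P. \tag{3}$$

For $v\ne0$, define

$$\operatorname{Cut}(P,v)=\{y\in P:\ \langle v,B^{-1}(y-x)\rangle\le\|v\|/4\}. \tag{4}$$

The next lemma is a shallow-cut version of the volume estimate behind the method of inscribed ellipsoids [13].

**Lemma 2.1.** If $B'$ is the matrix of $\operatorname{Cut}(P,v)$, then $\det B'\le e^{-1/40}\det B$.

*Proof.* See Appendix 6.1. □

Given a scale $\gamma>0$, set

$$M=128\,nm^{5/2},\qquad \sigma=\frac{\gamma}{16m^{5/2}},\qquad b=1+\lceil\log_2(n(M+1))\rceil. \tag{5}$$

The range of the quantizer is the ball of radius $M\sigma=8n\gamma$. An input $a$ in this ball is represented by $[a/\sigma]$. An input outside it *saturates* the quantizer and is represented by its rounded direction $[Ma/\|a\|]$. In both cases the entries have modulus at most $M+\frac12$. The word length $b=O(\log(nm))$ does not depend on $\gamma$.

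The agents communicate through a single operation, called an *exchange*. Each agent $i$ supplies a flag and an integer vector $J_i$ with entries of modulus at most $M+\frac12$. All agents learn whether some flag is raised. If so, they all learn the vector of the same flagged agent. If not, they all learn $\sum_iJ_i$.

**Lemma 2.2.** Under Assumption 1, an exchange can be completed in $T$ rounds in either of the following ways.

(a) Given a rooted spanning tree of depth at most $\Delta$, one can take $T=4\Delta+2b$. Each agent then uses at most $2mb+2$ of the bits it broadcasts.

(b) If each agent knows $n$, $\rho$ and its own row of $W$, one can take

$$T=O\Big(\frac{\log(nm)}{1-\rho}\log\frac{nm}{1-\rho}\Big).$$

*Proof.* See Appendix 6.2. □

## 3. ALGORITHM DESIGN AND CONVERGENCE ANALYSIS

### 3.1. Algorithm design

All agents hold the same polytope $P$, scale $\gamma$ and vector $s$. Agent $i$ also holds a private reference vector $\lambda_i$, and $s=\frac1n\sum_i\lambda_i$ at all times. As is common in quantized gradient methods, agents encode differences between subgradients and their references.

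**Algorithm 1.** Cutting planes with a saturating quantizer

**Initialization:** $P=[-D,D]^m$, $\gamma=2GD$, $s=0$, and $\lambda_i=0$ for all $i$.

**Update flows:** Each agent $i$ repeats the following iteration.

1. Compute the center $x$ and the matrix $B$ of $P$, and the step $\sigma$ in (5).
2. If $x\notin K_i$, put $a_i=B(x-\Pi_i(x))$ and raise the flag. Otherwise choose $g_i\in\partial f_i(x)$, put $a_i=B(g_i-\lambda_i)$, and raise the flag if $\|a_i\|>8n\gamma$.
3. Put $J_i=[Ma_i/\|a_i\|]$ if the flag is raised, and $J_i=[a_i/\sigma]$ otherwise. Perform an exchange.
4. If the exchange returns the vector $J$ of a flagged agent, replace $P$ by $\operatorname{Cut}(P,J)$ and end the iteration.
5. Put $s^+=s+\frac\sigma nB^{-1}\sum_lJ_l$. If $\|Bs^+\|>\gamma/(4m)$, replace $P$ by $\operatorname{Cut}(P,Bs^+)$ and end the iteration.
6. Otherwise *accept* $x$, and update $\lambda_i\leftarrow\lambda_i+\sigma B^{-1}J_i$, $s\leftarrow s^+$ and $\gamma\leftarrow\gamma/2$.

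**Output:** After $k$ rounds, $x^k$ is the most recently accepted point.

An iteration costs $T$ rounds. Each agent performs one projection and at most one subgradient evaluation. Function values are never used.

**Remark 1.** Step 4 may cut with information about a single cost, which ordinarily says nothing about the minimizer of a sum. The references make this legitimate. Up to a small error, they define affine minorants of the costs whose average is nearly constant on $P$. At a near-optimal point, the gaps between the costs and these minorants have a small sum. Since no gap is appreciably negative, each gap is small. An agent whose gap has a steep slope at $x$ can therefore exclude a half-space on its own. This can be viewed as an analogue, for many agents and dimensions, of the one-dimensional protocol in [14], which localizes both the minimizer and the derivative there.

### 3.2. Convergence analysis

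Throughout this subsection, $T$ is either of the values in Lemma 2.2.

#### 3.2.1. General convex objective functions

The first theorem is the main result. The ball in its hypothesis is not an input to the algorithm.

**Theorem 3.1.** Let Assumptions 1 and 2 hold, and suppose that $K$ contains a ball of radius $r>0$. For every integer $j\ge1$, the $j$th acceptance in Algorithm 1 occurs within

$$29mj+40m\ln(16mD/r) \tag{6}$$

iterations. The accepted point $\bar x$ belongs to $K$ and satisfies $F(\bar x)-F^*\le2GD\,2^{-j}$.

Consequently, for $k\ge T\,(1+29m+40m\ln(16mD/r))$, all agents hold the same point $x^k\in K$, and

$$0\le F(x^k)-F^*\le\frac{66\,mGD^2}{r}\;2^{-k/(29mT)}. \tag{7}$$

*Proof.* See Appendix 6.3. □

With a spanning tree, accuracy $\delta\le GD$ is thus reached in

$$O\Big((\Delta+\log(nm))\,m\log\frac{2mGD^2}{r\delta}\Big)\ \text{rounds},$$

using

$$O\Big(m^2\log(nm)\log\frac{2mGD^2}{r\delta}\Big)\ \text{bits per link}.$$

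If $\Delta\ge\log(nm)$, the round bound has the same order as the bound for the same cutting-plane iterations with real-valued messages on the tree.

When $K$ has no interior point, we run Algorithm 1 on slightly enlarged sets and restart with a smaller enlargement.

**Theorem 3.2.** Let Assumptions 1 and 2 hold, and suppose only that $K\ne\emptyset$. Put $\theta=2^{-1/(400mT)}$. A restarted version of Algorithm 1 gives all agents, for every $k\ge97mT\lceil\ln(32m)\rceil$, a common point $\bar x^k$ with

$$F(\bar x^k)-F^*\le4GD\,\theta^k,\qquad\max_i\operatorname{dist}(\bar x^k,K_i)\le D\theta^k. \tag{8}$$

The locally feasible points $x_i^k=\Pi_i(\bar x^k)$ satisfy

$$\frac1n\sum_if_i(x_i^k)-F^*\le5GD\,\theta^k,\qquad\max_{i,l}\|x_i^k-x_l^k\|\le2D\theta^k. \tag{9}$$

*Proof.* See Appendix 6.4. □

**Remark 2.** The objective bounds in Theorem 3.2 are one-sided. Suppose that multipliers exist: there are vectors $\nu_i$ with $\sum_i\nu_i=0$ such that $x^*$ minimizes $f_i+\langle\nu_i,\cdot\rangle$ over $K_i$. Then the bound in (9) becomes two-sided, because

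$$\frac1n\sum_if_i(x_i^k)-F^*\ge-\frac1n\sum_i\langle\nu_i,x_i^k-\bar x^k\rangle\ge-D\theta^k\max_i\|\nu_i\|.$$

We next consider the quantity bounded by $O(1/k)$ in [9, Theorem 3.3]. Problem (2) is an instance of (1) in dimension $nm$, with costs

$$\varphi_i(X)=nf_i(x_i)+\frac n{4\epsilon}\sum_lw_{il}\|x_i-x_l\|^2. \tag{10}$$

**Theorem 3.3.** Let Assumptions 1 and 2 hold. Suppose that the agents know a bound $G'$ on the subgradients of all $\varphi_i$ on the ball $\|X\|_{\mathrm F}\le2\sqrt nD$. There is an absolute constant $C$ such that, for $k\ge Cn^2mT\ln(32nm)$, the agents can hold points $x_i^k\in K_i$ with

$$0\le\Psi(X^k)-\Psi^*\le5nG'D\;2^{-k/(Cn^2mT)}.$$

*Proof.* See Appendix 6.5. □

The constraint residual in [9, Theorem 3.3] vanishes on taking the auxiliary variable to be $(I-W)^{1/2}X^k$. The ratio of convergence above is independent of $\epsilon$. Theorem 3.3 also allows $K=\emptyset$.

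#### 3.2.2. Strongly convex objective functions

If $F$ is $\mu$-strongly convex, then $\frac\mu2\|x-x^*\|^2\le F(x)-F^*$ on $K$. Combining this with (7) gives the following result.

**Corollary 3.4.** Under the hypotheses of Theorem 3.1, suppose that $F$ is $\mu$-strongly convex. Then, for the same values of $k$,

$$\|x^k-x^*\|^2\le\frac{132\,mGD^2}{\mu r}\;2^{-k/(29mT)}.$$

In contrast with [9, Theorem 3.4], the limit solves the original problem, and no condition number enters the ratio of convergence.

**Remark 3.** No deterministic protocol converges superlinearly in the worst case, by the counting argument of [14]. Fix an agent with $d$ neighbors and give it the cost $0$. Give all other agents the cost $\frac G{6D}\|x-z\|^2$ with $z\in D\mathbb B$, and let every $K_i$ equal $D\mathbb B$. After $k$ rounds, the fixed agent has at most $2^{dmk}$ possible outputs. By comparison of volumes, some $z$ is at distance at least $D2^{-dk}$ from all of them. The objective error for this $z$ is at least $\frac{GD}{12}4^{-dk}$.

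The factor $m$ in the exponent is also needed by deterministic methods that evaluate one subgradient per agent per round. Indeed, a single Lipschitz convex cost already requires order $m\log(1/\delta)$ evaluations for small $\delta$ [12]. We do not prove that this factor is needed when local computation is unrestricted.

## 4. AN EXAMPLE

We illustrate the results analytically and report no simulations. Let $z$ be an interior point of $K$, and take

$$f_i(x)=\langle c_i,x\rangle+\|x-z\|^4,\qquad c_i\ne0,\qquad\sum_ic_i=0.$$

Then $F(x)=\|x-z\|^4$. Gradient descent with a small constant step approaches $z$ at the rate $k^{-1/2}$, so a quantizer with a geometrically shrinking range cannot follow it.

At a point with objective error $\delta$, the gradient of $F$ has norm $4\delta^{3/4}$, while the local gradients are close to the $c_i$. Rounding the local gradients directly therefore requires order $\log(1/\delta)$ bits per coordinate to resolve their average.

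Algorithm 1 uses the same word length at every accuracy. For $n=4$ and $m=2$, the sizes used in [9], we have $b=15$ and $T\le42$ on any connected graph. The bound (7) then halves every $2436$ rounds or fewer, whatever the costs and sets are. The constants have not been optimized.

## 5. CONCLUSION

One bit per coordinate per round suffices for linear convergence in objective value for distributed convex optimization with nonidentical compact constraints. The bound is one-sided when no constraint qualification holds. Using saturation events as cuts keeps the word length independent of the accuracy and logarithmic in the number of agents.

The guarantees begin only after order $mT\log(2m)$ rounds, so first-order methods remain preferable at low accuracy in high dimension. Each iteration also requires the ellipsoid of a polytope with a growing number of facets. It remains open whether the factor $\log(nm)$ in the bit count can be removed.

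## 6. APPENDIX

### 6.1. Proof of Lemma 2.1

After an affine change of variables, we may assume that $x=0$, $B=I$ and $\|v\|=1$. Let $c+(I+H)\mathbb B$ be the ellipsoid of $\operatorname{Cut}(P,v)$, where $I+H$ is symmetric and positive definite.

Take $u_p$ and $c_p$ from John's theorem. Since $\mathbb B\subseteq P$ and $u_p$ is a boundary point of both bodies, $\langle u_p,y\rangle\le1$ on $P$. Hence $\langle u_p,c\rangle+\|(I+H)u_p\|\le1$, which implies

$$\langle u_p,c\rangle+\langle u_p,Hu_p\rangle\le0. \tag{11}$$

Multiplying (11) by $c_p$ and summing gives $\operatorname{tr}H\le0$. Multiplying instead by $c_p(1-\langle u_p,v\rangle)\ge0$ and summing gives

$$-\langle v,c\rangle+\operatorname{tr}H\le\sum_pc_p\langle u_p,v\rangle\langle u_p,Hu_p\rangle\le\|H\|_{\mathrm F}. \tag{12}$$

The last step is the Cauchy–Schwarz inequality, with $\sum_pc_p\langle u_p,v\rangle^2=1$ and $\sum_pc_p\|Hu_p\|^2=\|H\|_{\mathrm F}^2$.

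The cut (4) gives $\langle v,c\rangle+\|(I+H)v\|\le\frac14$, so $-\langle v,c\rangle\ge\frac34-\|H\|_{\mathrm F}$. Together with (12), this yields

$$-\operatorname{tr}H+2\|H\|_{\mathrm F}\ge\tfrac34.$$

Thus $\operatorname{tr}H\le-\frac14$ or $\|H\|_{\mathrm F}\ge\frac14$.

For $h>-1$, we have $h-\ln(1+h)\ge\frac5{12}\min\{h^2,\frac1{16}\}$. Applying this to the eigenvalues of $H$ gives

$$\ln\det(I+H)\le\operatorname{tr}H-\tfrac5{12}\min\{\|H\|_{\mathrm F}^2,\tfrac1{16}\}.$$

In either case the right-hand side is at most $-\frac5{192}<-\frac1{40}$. □

### 6.2. Proof of Lemma 2.2

**(a)** In $\Delta$ rounds, starting from the deepest level, each agent tells its parent whether its subtree contains a raised flag. The root distributes the answer in $\Delta$ further rounds.

Write all vectors in two's complement with $b$ bits per coordinate. By (5), every partial sum fits in this format. For $l=1,\dots,b$, an agent at depth $d\ge1$ sends the $l$th least significant bit of all $m$ coordinates in round $\Delta-d+l$ of the next phase. It has received the corresponding bits from its children one round earlier.

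If no flag is raised, the agent sends the bits of the sum of its own vector and its children's vectors modulo $2^b$, keeping the carries locally. If some flag is raised, a flagged agent sends its own vector. An unflagged agent then copies one fixed child that reported a flag, if it has such a child.

The root has the result within $\Delta+b$ rounds. It distributes the result by the same pipelining within another $\Delta+b$ rounds. Each agent sends at most two flag bits and two vectors.

**(b)** Put

$$N=\Big\lceil\frac{\ln(8n^{3/2}(M+1))}{1-\rho}\Big\rceil,\qquad h=\frac{1-\rho}{8n^{3/2}}.$$

Since $\rho^N<1/n$, all entries of $W^N$ are positive, so $\Delta\le N$. For $N$ steps, each agent replaces its pair (flag, vector) by the lexicographically largest pair held by itself or a neighbor. A step takes $b+1$ rounds. This completes the exchange if some flag is raised.

Otherwise the agents apply the average-preserving quantized gossip of [5] to their original vectors. For one coordinate, let $u^0\in\mathbb R^n$ collect the entries of the $J_i$. Let $q^t$ be $u^t$ rounded to multiples of $h$, and put

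$$u^{t+1}=u^t-(I-W)q^t=Wu^t+(I-W)(u^t-q^t).$$

The average $\bar u$ is preserved. Since $\|I-W\|\le2$ and $\|u^t-q^t\|\le\sqrt n\,h/2$,

$$\|u^t-\bar u\mathbf 1\|\le\rho^t\sqrt n\,(M+1)+\frac{\sqrt n\,h}{1-\rho}. \tag{13}$$

At $t=N$, the right-hand side is at most $1/(4n)$. Each agent therefore recovers the integer sum by rounding $nu_i^N$.

By (13), the transmitted integers $q_i^t/h$ have $O(\log\frac{nm}{1-\rho})$ bits. All $m$ coordinates are processed in parallel, which gives the stated value of $T$. □

### 6.3. Proof of Theorem 3.1

We say that the algorithm is at *level* $j$ after exactly $j$ acceptances. At this level the scale is $\gamma_j=2GD\,2^{-j}$. Define

$$\zeta_j=\frac{\gamma_j}{32m},\qquad\tau_j=\frac{2^{-j}}{32m},\qquad Z_j=x^*+\tau_j(K-x^*).$$

By convexity, $x^*\in Z_{j+1}\subseteq Z_j\subseteq K$. The set $Z_j$ contains a ball of radius $\tau_jr$. Since $K$ has diameter at most $2D$,

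$$F(y)\le F^*+2GD\tau_j=F^*+\zeta_j\qquad\text{for }y\in Z_j. \tag{14}$$

We prove that the following statements hold at the start of every iteration at level $j$.

**(I1)** $Z_j\subseteq P$.

**(I2)** For every $i$, every $x'\in P\cap K_i$, every $g\in\partial f_i(x')$ and every $y\in Z_j$,

$$\langle g-\lambda_i,\,y-x'\rangle\le n\gamma_j.$$

Initially, (I1) is clear, and the left-hand side in (I2) is at most $2GD=\gamma_0$. A cut shrinks $P$ and changes nothing else, so it preserves (I2). It remains to show that cuts preserve (I1), and that an acceptance establishes both statements at the next level. We write $\gamma=\gamma_j$ and $\zeta=\zeta_j$.

*Step 1: cuts from a flagged agent.* Suppose that the exchange returns $J_i$. Fix $y\in Z_j$ and put $u=B^{-1}(y-x)$. By (I1) and (3), $\|u\|\le m$.

If $x\notin K_i$, then $a_i\neq0$, and $y\in K_i$ gives

$$\langle a_i,u\rangle=\langle x-\Pi_i(x),y-x\rangle\le0.$$

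If $x\in K_i$, the quantizer is saturated, and (I2) gives

$$\langle a_i,u\rangle=\langle g_i-\lambda_i,y-x\rangle\le n\gamma<\|a_i\|/8.$$

In both cases,

$$\langle J_i,u\rangle\le\frac M8+\frac{m^{3/2}}2\le\frac14\Big(M-\frac{\sqrt m}2\Big)\le\frac{\|J_i\|}4,$$

because $M\ge4m^{3/2}+\sqrt m$. Thus $y$ survives the cut.

*Step 2: the rounding error when no flag is raised.* In this case $x\in K$. Put $\lambda_i^+=\lambda_i+\sigma B^{-1}J_i$, so that $s^+=\frac1n\sum_i\lambda_i^+$. We have

$$\|B(\lambda_i^+-g_i)\|=\|\sigma J_i-a_i\|\le\sigma\sqrt m/2.$$

By (3) and (5), it follows that

$$|\langle\lambda_i^+-g_i,y-x\rangle|\le\tfrac12\sigma m^{3/2}=\zeta\qquad\text{for }y\in P.$$

Define the gaps

$$h_i(y)=f_i(y)-f_i(x)-\langle\lambda_i^+,y-x\rangle.$$

The subgradient inequality at $x$ now gives

$$h_i(y)\ge-\zeta\quad(y\in P),\qquad\frac1n\sum_ih_i(y)=F(y)-F(x)-\langle s^+,y-x\rangle. \tag{15}$$

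*Step 3: cuts from the sum.* Suppose that $\|Bs^+\|>\gamma/(4m)$, and let $y\in Z_j$. By (14), (15) and $F(x)\ge F^*$,

$$\langle Bs^+,B^{-1}(y-x)\rangle=\langle s^+,y-x\rangle\le F(y)-F(x)+\zeta\le2\zeta=\frac\gamma{16m}<\frac{\|Bs^+\|}4.$$

Thus $y$ survives this cut as well.

*Step 4: acceptances.* Suppose that $\|Bs^+\|\le\gamma/(4m)$. By (3),

$$|\langle s^+,y-x\rangle|\le\gamma/4\qquad\text{for }y\in P. \tag{16}$$

Applying (15) and (16) at $y=x^*\in P$ gives

$$F(x)-F^*\le\gamma/4+\zeta\le\gamma_{j+1}. \tag{17}$$

The polytope is unchanged, so (I1) holds at level $j+1$.

To prove (I2), take $y\in Z_{j+1}\subseteq Z_j$. From (14)–(16) and $F(x)\ge F^*$, we obtain $\sum_lh_l(y)\le n(\zeta+\gamma/4)$. Each summand is at least $-\zeta$, so

$$h_i(y)\le n(\zeta+\gamma/4)+(n-1)\zeta\qquad\text{for every }i.$$

For $x'\in P\cap K_i$ and $g\in\partial f_i(x')$, the vector $g-\lambda_i^+$ is a subgradient of the convex function $h_i$ at $x'$. Since $h_i(x')\ge-\zeta$,

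$$\langle g-\lambda_i^+,y-x'\rangle\le h_i(y)-h_i(x')\le n(2\zeta+\gamma/4)\le\tfrac5{16}n\gamma\le n\gamma_{j+1}.$$

This is (I2) for the updated references, and the induction is complete.

*Step 5: counting iterations.* The initial polytope has matrix $DI$. After every cut at a level below $j$, the polytope contains $Z_{j-1}$. Its matrix therefore has determinant at least $(\tau_{j-1}r)^m$. By Lemma 2.1, the total number of such cuts is at most

$$40m\ln\frac D{\tau_{j-1}r}=40m\ln\frac{16mD}r+(40\ln2)\,mj.$$

Every other iteration is an acceptance. Since $40\ln2+1<29$, this proves (6). Accepted points lie in $K$, and (17) gives their accuracy.

Finally, put $t_0=40m\ln(16mD/r)$. After $k$ rounds, at least $k/T-1$ iterations are complete. The level is therefore at least $\lfloor(k/T-1-t_0)/(29m)\rfloor$, which is positive for the stated values of $k$. Hence

$$F(x^k)-F^*\le4GD\;2^{(1+t_0)/(29m)}\;2^{-k/(29mT)}.$$

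We have $2^{t_0/(29m)}\le16mD/r$ and $64\cdot2^{1/29}<66$. This proves (7). □

### 6.4. Proof of Theorem 3.2

Fix an integer $j\ge1$, and put $\eta=2^{-j}D$ and $K_i^\eta=K_i+\eta\mathbb B$. These sets lie in $2D\mathbb B$, and their intersection contains $x^*+\eta\mathbb B$. The projection onto $K_i^\eta$ is obtained from $\Pi_i$ by moving a distance of at most $\eta$ back toward the input.

The proof of Theorem 3.1 uses the bound $G$ only at points of the constraint sets. It therefore applies to the sets $K_i^\eta$, with $2D$ in place of $D$ and $r=\eta$. The $j$th acceptance occurs within

$$29mj+40m\ln(32m2^j)\le57mj+40m\ln(32m)$$

iterations. Enlarging the sets does not increase the optimal value, so the accepted point satisfies

$$F(\bar x)-F^*\le4GD\,2^{-j},\qquad\max_i\operatorname{dist}(\bar x,K_i)\le D2^{-j}. \tag{18}$$

Perform these runs successively for $j=j_0,2j_0,4j_0,\dots$, where $j_0=\lceil\ln(32m)\rceil$. Let $\bar x^k$ be the output of the last completed run. The run with parameter $j$ takes at most $97mj$ iterations, so the first run is complete for the stated values of $k$. All runs up to parameter $2j$ together take at most $388mj$ iterations.

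If the last completed run has parameter $j$, then $k<388mjT$, and so $2^{-j}\le\theta^k$. Thus (18) implies (8).

Projecting $\bar x^k$ onto $K_i$ moves it by at most $D\theta^k$, within the ball $2D\mathbb B$. This increases $f_i$ by at most $GD\theta^k$, which proves (9). □

### 6.5. Proof of Theorem 3.3

Give agent $i$ the cost $\varphi_i$ in (10) and the set

$$C_i=\{X:\ x_i\in K_i,\ \|x_l\|\le D\text{ for }l\ne i\}.$$

These sets lie in the ball of radius $\sqrt nD$ in $\mathbb R^{nm}$, and their intersection is $\prod_iK_i\ne\emptyset$. The identity

$$\|(I-W)^{1/2}X\|_{\mathrm F}^2=\tfrac12\sum_{i,l}w_{il}\|x_i-x_l\|^2$$

shows that $\frac1n\sum_i\varphi_i=\Psi$.

Apply Theorem 3.2 in dimension $nm$. A word of $nm$ bits takes $n$ rounds, and replacing $m$ by $nm$ changes the bounds in Lemma 2.2 by at most a constant factor. Hence, for a suitable absolute constant $C$ and the stated values of $k$, the agents hold a common matrix $\bar X$ with

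$$\Psi(\bar X)-\Psi^*\le4G'\sqrt nD\,\beta,\qquad\max_i\operatorname{dist}(\bar X,C_i)\le\sqrt nD\,\beta,$$

where $\beta=2^{-k/(Cn^2mT)}$.

Let $x_i^k$ be the projection of the $i$th row of $\bar X$ onto $K_i$. Each row moves by at most $\sqrt nD\beta$, so $\|X^k-\bar X\|_{\mathrm F}\le nD\beta$. Both matrices lie in the ball of radius $2\sqrt nD$, on which $\Psi$ is $G'$-Lipschitz. Since $X^k$ is feasible for (2),

$$0\le\Psi(X^k)-\Psi^*\le(4\sqrt n+n)G'D\beta\le5nG'D\beta.$$ □

## REFERENCES

[1] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed: Decentralized proximal gradient algorithms with linear convergence rates. IEEE Trans. Automat. Control *66* (2021), 2787–2794.

[2] K. Ball: Ellipsoids of maximal volume in convex bodies. Geom. Dedicata *41* (1992), 241–250.

[3] Z. Chen, S. Liang, L. Li, and S. Cheng: Quantized primal-dual algorithms for network optimization with linear convergence. IEEE Trans. Automat. Control *69* (2024).

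[4] X. Du, B. Han, I. Notarnicola, K. H. Johansson, and A. I. Rikos: Affine-coupled distributed optimization via distributed proximal Jacobian ADMM with quantized communication. arXiv:2604.14861 (2026).

[5] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri: Average consensus on networks with quantized communication. Int. J. Robust Nonlinear Control *19* (2009), 1787–1816.

[6] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye: Improving the bit complexity of communication for distributed convex optimization. In: Proc. 56th ACM Symposium on Theory of Computing, 2024.

[7] F. John: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, Interscience, New York 1948, pp. 187–204.

[8] G. Lan, Y. Ouyang, and Y. Zhou: Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization. arXiv:2101.00143 (2021).

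[9] C. Liu, X. Dou, Y. Fan, and S. Cheng: A penalty ADMM with quantized communication for distributed optimization over multi-agent systems. Kybernetika *59* (2023), 392–417.

[10] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li: On maintaining linear convergence of distributed learning and optimization under limited communication. IEEE Trans. Signal Process. *68* (2020), 6101–6116.

[11] N. Michelusi, G. Scutari, and C.-S. Lee: Finite-bit quantization for distributed algorithms with linear convergence. arXiv:2107.11304 (2021).

[12] A. S. Nemirovsky and D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, New York 1983.

[13] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh: The method of inscribed ellipsoids. Soviet Math. Dokl. *37* (1988), 226–230.

[14] J. N. Tsitsiklis and Z.-Q. Luo: Communication complexity of convex optimization. J. Complexity *3* (1987), 231–243.

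[15] S. S. Vempala, R. Wang, and D. P. Woodruff: The communication complexity of optimization. In: Proc. 31st ACM–SIAM Symposium on Discrete Algorithms, 2020.
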